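# The Sample Complexity of a Benign Landscape in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) is a standard example of a problem whose population risk is strict saddle. We show that in dimension $d$ the empirical risk needs $d^3$ samples, up to logarithmic factors, to inherit this geometry. Our main result is the lower bound. It holds for every non-constant even contrast function with bounded derivatives and all sub-exponential sources, with or without whitening. If $d\,\mathrm{polylog}(d)\le n\le d^3/\mathrm{polylog}(d)$, then with high probability the empirical risk has a local minimum that is nearly uncorrelated with every source. For the kurtosis objective with Rademacher sources the same lower bound holds, and $O(d^3)$ samples remove all such minima. Since about $d^2$ samples suffice for polynomial-time ICA, analyses that rely on a benign empirical landscape must lose a factor of about $d$. The proof is a stability argument that leaves out a block of sources.

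## 1 Introduction

Non-convex learning problems are often analyzed in two steps. First one shows that the population risk is strict saddle: its local minima are the desired solutions, and every other critical point has a direction of negative curvature (Ge et al., 2015). Then one shows that with enough samples the empirical risk has the same geometry, so that local search succeeds.

Gonen and Shalev-Shwartz (2017) derived stability bounds and fast rates from this geometry. Their bounds take effect after a burn-in, the number of samples needed to rule out bad empirical minima. For extracting one source in ICA with excess risk $\epsilon$, their bound is $\tilde O(\mathrm{poly}(d)+d^{3/2}/\epsilon)$.

The burn-in is the statistical price of the landscape approach, so one would like to know its true size. For ICA, Auddy and Yuan (2023) showed that order $d$ samples suffice information-theoretically and order $d^2$ suffice in polynomial time. They also showed that the global maximizer of the sample kurtosis fails below $d^2$ samples, and that robust moment estimates repair this failure. One might therefore hope that a robust contrast, such as those of FastICA, has a benign landscape from $d^2$ samples, or even from $d$.

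We show that no such contrast does. Spurious local minima persist up to $d^3$ samples, and they are not caused by outliers. The difficulty is to prove that a random non-convex function with non-Gaussian data *has* a local minimum in a prescribed region. Uniform convergence and first-moment counts can only show that there is none.

## 2 Our contribution

We observe $y_i=Ax_i$ for $i\le n$. The $x_i\in\mathbb R^d$ are i.i.d. copies of a vector $x$ whose coordinates, the *sources*, are independent with mean $0$ and variance $1$. To extract a source, one optimizes the average of a *contrast* $\phi(\langle w,y_i\rangle)$ over unit vectors $w$. If $A$ is orthogonal, the substitution $u=A^\top w$ gives the empirical risk
$$\hat F(u)=\frac1n\sum_{i=1}^n\phi(\langle u,x_i\rangle),\qquad \|u\|=1 .$$

In practice $A$ is only invertible, and $y_i$ is first replaced by $\hat\Sigma^{-1/2}y_i$, where $\hat\Sigma=\frac1n\sum_i y_iy_i^\top$. Let $u$ be the unit vector along $A^\top\hat\Sigma^{-1/2}w$. This change of variable is a homeomorphism of the sphere, and it gives the whitened risk
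$$\hat F_{\rm wh}(u)=\frac1n\sum_{i=1}^n\phi\Big(\frac{\langle u,x_i\rangle}{\hat\sigma(u)}\Big),\qquad \hat\sigma(u)^2=\frac1n\sum_{i=1}^n\langle u,x_i\rangle^2 .$$
In both cases $u_j$ is the correlation between the extracted signal and source $j$. The desired solutions are $\pm e_j$.

Let $g$ denote a standard Gaussian variable. We assume the following for some $\Lambda\ge2$.

**(A1)** $\mathbb E\,e^{|x_j|/\Lambda}\le2$ for every source $j$.

**(A2)** $\phi$ is even and $C^7$, and $|\phi^{(l)}|\le\Lambda$ for $1\le l\le7$.

**(A3)** $\mathbb E(\phi'(g)-cg)^2\ge1/\Lambda$ for every $c\in\mathbb R$.

Every fixed non-constant $\phi$ that satisfies (A2) also satisfies (A3) for some constant $\Lambda$.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Assume (A1)–(A3). Let $n\ge3$ and $0<\eta\le(\Lambda\log n)^{-K}$, and suppose that*
$$d/\eta^{6}\le n\le\eta^6d^3 .$$
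*Fix any $m$ in the nonempty interval*
$$\eta^{-1}\max\big\{\sqrt{d/n},\,1/\sqrt d\big\}\le m\le\eta^{1/2}(d/n)^{1/4}. \tag{1}$$
*Then, with probability at least $1-n^{-5}$,*
$$\min_{\|u\|=1,\ \|u\|_\infty=m}\hat F(u)\ \ge\ \min_{\|u\|=1,\ \|u\|_\infty\le m}\hat F(u)+\eta m^2\sqrt{d/n},$$
*and the same inequality holds for $\hat F_{\rm wh}$. In particular, each of the two risks has a local minimum on the sphere with $\|u\|_\infty<m$.*

**Remark 2.** The smallest $m$ gives a local minimum whose correlation with every source is $\tilde O(\sqrt{d/n}+1/\sqrt d)$. For $n\ge d^2$ this is the correlation of a random direction, up to logarithms. The largest $m$ gives a local minimum from which every path to a source must climb by $\eta^2d/n$. The theorem applies to $-\phi$ as well, so it also covers maximization.

### 2.1 Applications

#### 2.1.1 The kurtosis objective

Ge et al. (2015) and Gonen and Shalev-Shwartz (2017) take $x$ uniform on $\{\pm1\}^d$ and $A$ orthogonal. Their objective, written as a risk to be minimized, is
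$$\hat F_4(u)=\frac12\Big(\frac1n\sum_i\langle u,x_i\rangle^4-3\Big),\qquad F_4(u)=\mathbb E\hat F_4(u)=-\sum_j u_j^4 .$$

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all large $d$.*

1. *Let $d\log^Cd\le n\le d^3/\log^Cd$. With probability at least $1-2n^{-5}$, $\hat F_4$ has a non-global local minimum with $\|u\|_\infty=\tilde O(\sqrt{d/n}+1/\sqrt d)$ and excess risk $1-o(1)$.*
2. *Let $n\ge Cd^3$. With probability at least $1-2e^{-d}$, $\hat F_4$ has exactly $2d$ local minima, one within $C\sqrt{d/n}$ of each $\pm e_j$. Each has excess risk at most $Cd/n$, and every other critical point has a direction of negative curvature.*

Thus $O(d^3+d/\epsilon)$ samples make every empirical local minimum $\epsilon$-optimal, and the burn-in $d^3$ is tight up to logarithms. Part 2 is a standard perturbation argument. The new content is part 1.

#### 2.1.2 FastICA and dictionary learning

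The usual robust contrasts of FastICA are $\log\cosh s$ and $-e^{-s^2/2}$ (Hyvärinen, 1999). Both satisfy (A2) and (A3). Theorem 1 therefore applies to the one-unit FastICA objective on whitened data, for example with uniform or Laplace sources. It also applies to orthogonal dictionary learning with Bernoulli–Gaussian coefficients of fixed density and the sparsity surrogate $\mu\log\cosh(s/\mu)$ for fixed $\mu$.

### 2.2 Our approach

We minimize the risk over $\{\|u\|_\infty\le m\}$ and show that the constraint is inactive. The two competing effects are sampling noise, whose curvature is about $\sqrt{d/n}$, and the population risk, whose curvature in this region is about $m^2$. Noise dominates when $m^2\ll\sqrt{d/n}$. Since $m\ge1/\sqrt d$, this is possible exactly when $n\ll d^3$.

To make this precise, suppose that $|u_j|=m$. We leave out source $j$ together with about $m^2d$ sources on which $u$ has little mass. Given the remaining data, the block acts on the objective almost like a rotation-invariant Gaussian field. Spreading the weight over the block then gives more freedom to fit the noise than keeping it on one source. Spreading by a relative amount $\theta$ gains an amount linear in $\theta$ and costs only an amount quadratic in $\theta$. So a point with $|u_j|=m$ is never optimal.

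Near $n=d^3$, the additive error in the usual Lindeberg argument exceeds this gain. We use instead a comparison with a small multiplicative error (Lemma 4), which we absorb by rescaling the weight on the block.

## 3 Preliminaries

### 3.1 Notation

Put
$$\ell=\Lambda\log n,\qquad \nu=\sqrt{d/n},\qquad \delta=\sqrt\eta,\qquad \Gamma=m^2\sqrt{nd}.$$
The letter $C$ denotes absolute constants that do not depend on $K$. We fix $K$ last. In the proofs, both $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le\ell^Cb$.

Condition (1) says that
$$m^2\le\eta\nu,\qquad \nu\le\eta m,\qquad 1\le\eta m\sqrt d. \tag{2}$$
It follows that $m\le\eta^2$, that $\ell^K\le d\le n$, and that
$$nm^4\le\eta\Gamma,\qquad md\le\eta\Gamma,\qquad 1\le m\sqrt n\le\eta\Gamma. \tag{3}$$

Let $U$, $\partial U$ and $U_*$ be the sets of unit vectors with $\|u\|_\infty\le m$, $\|u\|_\infty=m$ and $\|u\|_\infty\le3m$, respectively.

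Through Section 5 we assume that the sources are bounded by $\Lambda$. Appendix B removes this assumption. By Hoeffding's lemma, $\langle u,x\rangle$ is then $\Lambda$-sub-Gaussian for every unit vector $u$.

### 3.2 Comparing expected maxima

Let $T$ be a finite set with $\log|T|\le N$, and fix $B\in\mathbb R^T$. For a random vector $X\in\mathbb R^T$, write
$$\mathcal M(X)=\mathbb E\max_{\tau\in T}(B_\tau+X_\tau).$$
If $X$ is centered, then $\mathcal M(\lambda X)$ is nondecreasing in $\lambda\ge0$, by Jensen's inequality.

We use the Sudakov–Fernique inequality in the following form (Chatterjee, 2005). If $X$ and $X'$ are centered Gaussian vectors, then
$$\mathbb E(X_\tau-X_{\tau'})^2\le\mathbb E(X'_\tau-X'_{\tau'})^2+\sigma^2\ \ \forall\tau,\tau'\quad\Longrightarrow\quad\mathcal M(X)\le\mathcal M(X')+\sigma\sqrt N. \tag{4}$$
This follows from the case $\sigma=0$ by adding independent $N(0,\sigma^2/2)$ variables to the coordinates of $X'$. The case $\sigma=0$ extends to continuous processes on compact sets.

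**Lemma 4.** *Let $Y=\sum_{i\le n}Y_i$, where the $Y_i\in\mathbb R^T$ are independent and centered with $\|Y_i\|_\infty\le b$. Let $X$ be a centered Gaussian vector with the covariance of $Y$. For $0<\delta\le1/2$,*
$$\mathcal M((1-\delta)X)-42bN/\delta\ \le\ \mathcal M(Y)\ \le\ \mathcal M((1+\delta)X)+42bN/\delta .$$

**Proof.** Let $\beta=\delta/(42b)$ and $h(z)=\beta^{-1}\log\sum_\tau e^{\beta(B_\tau+z_\tau)}$. Then $0\le h(z)-\max(B+z)\le N/\beta$.

Fix $z$, and fix $f$ with $\|f\|_\infty\le a$. For $r\in[0,1]$, the second derivative of $h(z+rf)$ is $\beta\,\mathrm{Var}_{\pi_r}(f)$, where $\pi_r\propto e^{\beta(B+z+rf)}$. The ratio $\pi_r/\pi_0$ lies in $[e^{-2\beta a},e^{2\beta a}]$, and hence so does the ratio of the two variances. If $f$ is random and centered, Taylor's formula therefore gives
$$e^{-2\beta a}\,\tfrac\beta2\,\mathbb E\mathrm{Var}_{\pi_0}(f)\le\mathbb Eh(z+f)-h(z)\le e^{2\beta a}\,\tfrac\beta2\,\mathbb E\mathrm{Var}_{\pi_0}(f).$$
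The quantity $\mathbb E\mathrm{Var}_{\pi_0}(f)$ is linear in the covariance of $f$. So if $f$ and $f'$ are centered and bounded by $a$, then
$$\mathrm{Cov}(f')=e^{4\beta a}\,\mathrm{Cov}(f)\quad\Longrightarrow\quad\mathbb Eh(z+f)\le\mathbb Eh(z+f'). \tag{5}$$

Let $S_r$ be $2^{-r/2}$ times a sum of $2^r$ independent copies of $Y$. Put $a_r=3b2^{-r/2}$, $\lambda_0=1$ and $\lambda_{r+1}=\lambda_re^{2\beta a_r}$. Since $\sum_r2\beta a_r\le21\beta b=\delta/2$, every $\lambda_r$ is at most $1+\delta$.

We pass from $\lambda_rS_r$ to $\lambda_{r+1}S_{r+1}$ one summand at a time. Each step replaces a term $\lambda_r2^{-r/2}Y_i$ by $\lambda_{r+1}2^{-(r+1)/2}(Y_i'+Y_i'')$, where $Y_i'$ and $Y_i''$ are fresh copies. Both terms are bounded by $a_r$, so by (5) no step decreases $\mathbb Eh$.

The function $h$ is Lipschitz and the $S_r$ have bounded second moments. The central limit theorem thus gives $\mathbb Eh(Y)\le\mathbb Eh(\lambda_\infty X)$, which proves the upper bound. For the lower bound take $\lambda_{r+1}=\lambda_re^{-2\beta a_r}$. ∎

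### 3.3 Projections on delocalized directions

Call a function $\psi$ *tame* if $|\psi^{(l)}(s)|\lesssim1+|s|$ for $0\le l\le5$. The next lemma is proved in Appendix B.

**Lemma 5.** *Let $u,u'\in U_*$, $s=\langle u,x\rangle$ and $s'=\langle u',x\rangle$.*

*(a) Suppose the third derivatives of $f:\mathbb R^2\to\mathbb R$ are $\tilde O(1+|s|+|s'|)$. Then $\mathbb Ef(s,s')=\mathbb Ef(g,g')+\tilde O(m)$, where $g,g'$ are jointly Gaussian, standard, and have correlation $\langle u,u'\rangle$.*

*(b) If $\psi$ is odd and tame and $\|w\|=1$, then $\mathbb E\,\psi(s)\langle w,x\rangle=\langle w,u\rangle\,\mathbb E\psi'(s)+\tilde O(m^2)$.*

*(c) If $f$ is even and $f'$ is tame, then $\mathbb Ef(s)=\mathbb Ef(g)+\tilde O(m^2)$.*

We also need a uniform law. Let $\{f_\alpha\}$ be indexed by a subset of a ball of radius $C$ in $\mathbb R^{3d}$. Suppose that $f_\alpha(x)$ is $n^C$-Lipschitz in $\alpha$ and has sub-exponential norm $\tilde O(1)$. Apply Bernstein's inequality on a net of size $e^{Cd\log n}$. This shows that, with probability at least $1-n^{-20}$,
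$$\sup_\alpha\Big|\sum_if_\alpha(x_i)-n\,\mathbb Ef_\alpha(x)\Big|\lesssim\sqrt{nd}. \tag{6}$$

## 4 Spurious Local Minima: Unwhitened Data

It is convenient to maximize, and to allow an extra term that will later account for whitening. Let
$$H(u)=\sum_{i=1}^n\phi(\langle u,x_i\rangle)+W(u).$$
Here $W$ is a continuous, data-dependent function on the sphere with two properties.

**(W1)** $W(u)$ depends on the sample only through the sources $j$ with $u_j\ne0$.

**(W2)** With probability at least $1-n^{-10}$, the tangential gradient of $W$ has norm at most $\Lambda d$ throughout $U_*$.

**Theorem 6.** *Suppose that the sources are bounded by $\Lambda$, that (A2) holds, and that $\mathbb E\phi'(g)^2\ge1/\Lambda$. Suppose that (2) holds with $\eta\le\ell^{-K}$. Then, with probability at least $1-n^{-9}$,*
$$\max_UH\ge\max_{\partial U}H+2\eta\Gamma .$$

Taking $W=0$ and replacing $\phi$ by $-\phi$ gives Theorem 1 for $\hat F$ with bounded sources. The rest of this section proves Theorem 6.

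### 4.1 Leaving out a block of sources

For a unit vector $v$, write $s_i=\langle v,x_i\rangle$ and
$$p(v)=(\phi'(s_i))_{i\le n},\qquad D(v)=\frac12\sum_i\big(\phi''(s_i)-s_i\phi'(s_i)\big).$$

**Lemma 7.** *With probability at least $1-n^{-19}$, we have $\sum_is_i^2\lesssim n$ for all unit $v$, and for all $v,v'\in U_*$,*
$$|D(v)|\lesssim\sqrt{nd},\qquad\Big|\sum_i\phi'''(s_i)\Big|\lesssim nm,\qquad\|p(v)-p(v')\|^2\ge\frac n{2\Lambda}\|v-v'\|^2-\tilde O(nm).$$
*In particular, $\|p(v)\|^2\ge n/(4\Lambda)$.*

**Proof.** By (2), $nm^2\le\sqrt{nd}\le nm$. So by (6) it suffices to compute expectations.

Lemma 5(b) with $\psi=\phi'$ and $w=v$ gives $\mathbb ED(v)=\tilde O(nm^2)$. Since $\phi'''$ is odd, Lemma 5(a) gives $\mathbb E\phi'''(s_i)=\tilde O(m)$.

For the last bound, let $c_l$ be the normalized Hermite coefficients of the odd function $\phi'$, and let $r=\langle v,v'\rangle$. For odd $l$ we have $1-r^l\ge(1-r)/2$. Hence
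$$\mathbb E(\phi'(g)-\phi'(g'))^2=2\sum_{l\text{ odd}}c_l^2(1-r^l)\ge\frac{1-r}\Lambda=\frac{\|v-v'\|^2}{2\Lambda},$$
and Lemma 5(a) applies. The final claim is the case $v'=-v$. ∎

Set $k=\lfloor m^2d/10^5\rfloor$, which is large by (2). Fix a set $J$ of $k$ sources and a radius $R\in[m,2m]$.

Let $\mathcal E_J$ be the event that the bounds of Lemma 7 hold for vectors supported outside $J$. This event depends only on the sources outside $J$. We condition on these sources and assume $\mathcal E_J$. The symbol $\mathbb E_J$ denotes expectation over the remaining data $\xi_i=(x_{ij})_{j\in J}\in\mathbb R^k$.

Write points of the sphere as $(t\omega,\rho v)$, where $\rho=\sqrt{1-t^2}$, and $\omega$ and $v$ are unit vectors supported on $J$ and on its complement. Put $\zeta_i=\langle\omega,\xi_i\rangle$ and define
$$V_R=\{v:\sqrt{1-R^2}\,\|v\|_\infty\le m\},\qquad H_t(\omega,v)=\sum_i\phi(\rho s_i+t\zeta_i)+W(0,v).$$
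By (W1), $W(0,v)$ is fixed under our conditioning.

A *cap* is a set $\mathcal C(\omega_0,r)=\{\omega:\|\omega-\omega_0\|\le r\}$ with $r\le1/4$. For a cap $\mathcal C$, let
$$Z(\mathcal C,t)=\max_{\mathcal C\times V_R}H_t .$$
We compare this with a Gaussian model. Let $\mathbf G$ be an $n\times k$ standard Gaussian matrix, and define
$$G(\omega,v)=p(v)^\top\mathbf G\,\omega,\qquad B(v)=H(0,v)+R^2D(v),\qquad\Psi(\mathcal C,t)=\mathbb E_{\mathbf G}\max_{\mathcal C\times V_R}\big(B+tG\big).$$

For two points $(\omega,v)$ and $(\omega',v')$ of $\mathcal C\times V_R$, write $p=p(v)$ and $p'=p(v')$. The increment of $G$ has standard deviation $\Delta_G=\|p\omega^\top-p'\omega'^\top\|_F$. Multiply this matrix on the right by the projection orthogonal to $\omega'$. Since $\langle\omega,\omega'\rangle\ge0$, we get
$$\Delta_G\ge\|p\|\sqrt{1-\langle\omega,\omega'\rangle^2}\ge\frac{\|p\|\,\|\omega-\omega'\|}{\sqrt2}\ge\sqrt{\frac n{8\Lambda}}\,\|\omega-\omega'\|. \tag{7}$$
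It follows that $\|p-p'\|\le\Delta_G+\|p\|\|\omega-\omega'\|\le3\Delta_G$. Together with Lemma 7, this gives
$$\sqrt n\,\big(\|\omega-\omega'\|+\|v-v'\|\big)\lesssim\Delta_G+\sqrt{nm}. \tag{8}$$

### 4.2 Replacing the block by a Gaussian field

**Lemma 8.** *For every cap $\mathcal C$ and every $t\in[R,3m]$,*
$$\Psi(\mathcal C,(1-3\delta)t)-e\ \le\ \mathbb E_JZ(\mathcal C,t)\ \le\ \Psi(\mathcal C,(1+3\delta)t)+e,$$
*where $e\lesssim\delta\Gamma+(t^2-R^2)\sqrt{nd}$.*

**Proof.** Write $H_t=\mathbb E_JH_t+Y$. Here $Y=\sum_iY_i$ and $Y_i=\phi(\rho s_i+t\zeta_i)-\mathbb E_J\phi(\rho s_i+t\zeta_i)$.

*First step (the mean).* We have $\mathbb E\zeta_i=0$, $\mathbb E\zeta_i^2=1$ and $\rho=1-t^2/2+O(t^4)$. Taylor expansion gives
$$\mathbb E_J\phi(\rho s_i+t\zeta_i)=\phi(s_i)+\frac{t^2}2\big(\phi''(s_i)-s_i\phi'(s_i)\big)+\frac{t^3}6\phi'''(s_i)\,\mathbb E\zeta_i^3+\tilde O\big(m^4(1+s_i^2)\big).$$
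The moment $\mathbb E\zeta_i^3$ does not depend on $i$. Summing over $i$ and using Lemma 7 and (3), we obtain, uniformly on $\mathcal C\times V_R$,
$$\mathbb E_JH_t=B(v)+(t^2-R^2)D(v)+\tilde O(nm^4)=B(v)+\tilde O\big((t^2-R^2)\sqrt{nd}+\eta\Gamma\big).$$
It remains to compare $\mathbb E_J\max(B+Y)$ with $\Psi$.

*Second step (discretization and truncation).* The Lipschitz constants of $Y$ and $G$ in $(\omega,v)$ have expectation at most $n^3$. Cover $\mathcal C\times V_R$ by $e^N$ closed cells of diameter $n^{-3}$, with $1\le N\lesssim d$. Let $T$ consist of one maximizer of $B$ from each cell. Restricting to $T$ changes the expected maxima by $O(1)$.

Define $\bar Y_i$ in the same way as $Y_i$, with $\zeta_i$ clipped to $[-L,L]$, where $L=20\Lambda\log n$. Then $|\bar Y_i|\lesssim m$. With $q_i=(|\zeta_i|-L)_+$, we have
$$|Y_i-\bar Y_i|\le\Lambda t\,(q_i+\mathbb Eq_i),\qquad\mathbb Ee^{q_i/\Lambda}\le1+4n^{-20}.$$
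The exponential moment bound gives $\mathbb E\max_T\sum_iq_i\le\Lambda(N+1)$ and $\mathbb Eq_i^2\lesssim n^{-20}$. Hence $\bar Y=\sum_i\bar Y_i$ satisfies
$$|\mathcal M(Y)-\mathcal M(\bar Y)|\lesssim md\le\eta\Gamma .$$

*Third step (the increments).* A second Taylor expansion gives
$$\bar Y_i=t\phi'(s_i)\zeta_i+\frac{t^2}2\phi''(s_i)(\zeta_i^2-1)+r_i,\qquad\sum_i\mathbb E_Jr_i^2\lesssim m^6n,$$
where the centered remainder $r_i$ includes the clipping error.

The $\xi_i$ are independent and isotropic. So the increments of the sum of the linear terms have standard deviation exactly $t\Delta_G$. The increment of $\phi''(s_i)(\zeta_i^2-1)$ has $L^2$ norm $\tilde O(|s_i-s_i'|+\|\omega-\omega'\|)$, where $s_i'=\langle v',x_i\rangle$. Moreover, $\sum_i(s_i-s_i')^2\lesssim n\|v-v'\|^2$.

Let $\Delta$ be the standard deviation of the increment of $\bar Y$. By (8),
$$|\Delta-t\Delta_G|\lesssim m^2\sqrt n\big(\|\omega-\omega'\|+\|v-v'\|\big)+m^3\sqrt n\lesssim m^2\Delta_G+m^{5/2}\sqrt n .$$
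Since $t\ge m$ and $m\le\eta^2$, it follows that $|\Delta-t\Delta_G|\le\delta t\Delta_G+\sigma$ with $\sigma\lesssim m^{5/2}\sqrt n$. Squaring gives
$$(1-\delta)^3t^2\Delta_G^2-\sigma^2/\delta\ \le\ \Delta^2\ \le\ (1+\delta)^3t^2\Delta_G^2+2\sigma^2/\delta .$$

*Fourth step (comparison).* Apply Lemma 4 to $\bar Y$. Then use (4) to compare the resulting Gaussian vector with a multiple of $G$. This yields
$$\mathcal M((1-3\delta)tG)-e'\le\mathcal M(\bar Y)\le\mathcal M((1+3\delta)tG)+e',$$
where, by (3),
$$e'\lesssim\frac{md}\delta+\sigma\sqrt{d/\delta}\lesssim\Big(\frac\eta\delta+\sqrt{m/\delta}\Big)\Gamma\le2\delta\Gamma .$$
∎

### 4.3 The gain from spreading

Let $\omega_*=(1,\dots,1)/\sqrt k$ and $\mathcal C_1=\mathcal C(\omega_*,1/4)$.

**Lemma 9.** *Let $\mathcal C_0$ be any cap of radius $1/100$. For all $t,a\ge0$,*
$$\Psi\big(\mathcal C_1,\sqrt{t^2+a^2}\big)\ge\Psi(\mathcal C_0,t)+\frac{a\sqrt{nk}}{40\sqrt\Lambda}.$$

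**Proof.** In distribution, $\sqrt{t^2+a^2}\,G$ equals $tG+aG'$, where $G'$ is an independent copy of $G$. Condition on $G$. By (7) and the Sudakov–Fernique inequality, the expected maximum does not increase if we replace $G'$ by $\sqrt{n/(8\Lambda)}\,\langle\gamma,\omega\rangle$, where $\gamma\sim N(0,I_k)$ is independent of $G$.

Let $\gamma_\perp$ be the component of $\gamma$ orthogonal to $\omega_*$, and put
$$\omega_\gamma=\cos(1/8)\,\omega_*+\sin(1/8)\,\gamma_\perp/\|\gamma_\perp\| .$$
The cap $\mathcal C(\omega_\gamma,1/100)$ lies in $\mathcal C_1$, so we may restrict the maximum to it. On this cap,
$$\langle\gamma,\omega\rangle\ge\langle\gamma,\omega_\gamma\rangle-\|\gamma\|/100 .$$
The right side has expectation at least $\sin(1/8)\,\mathbb E\|\gamma_\perp\|-\sqrt k/100\ge\sqrt k/12$.

Finally, $B$ does not depend on $\omega$, and the law of $\mathbf G$ is rotation invariant. So, given $\gamma$, the expected maximum of $B+tG$ over $\mathcal C(\omega_\gamma,1/100)\times V_R$ is $\Psi(\mathcal C_0,t)$. ∎

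### 4.4 Concentration and conclusion

**Lemma 10.** *For every cap $\mathcal C$ and every $t\le3m$, with conditional probability at least $1-n^{-20}$,*
$$|Z(\mathcal C,t)-\mathbb E_JZ(\mathcal C,t)|\lesssim\eta\Gamma .$$

**Proof.** We use Talagrand's inequality (Talagrand, 1995). If $f$ is convex and $\kappa$-Lipschitz on a cube $[-\Lambda,\Lambda]^q$, and its arguments are independent, then
$$\Pr(|f-\mathbb Ef|>r)\le Ce^{-r^2/(C\Lambda^2\kappa^2)}.$$

Let $\Xi$ be the matrix with rows $\xi_i$. As a function of $\Xi$, each $H_t(\omega,v)$ is $\Lambda t\sqrt n$-Lipschitz in the Frobenius norm, and its Hessian is at least $-\Lambda t^2I$. Put $Q=\frac12\Lambda t^2\|\Xi\|_F^2$. Then both $Q$ and $Z+Q$ are convex. Their Lipschitz constants on the cube are
$$\tilde O(m\sqrt n+m^2\sqrt{nk})=\tilde O(\eta\Gamma+m\Gamma)=\tilde O(\eta\Gamma).$$
Apply the inequality to both functions and subtract. ∎

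**Proof of Theorem 6.** First fix $J$, $R$ and a cap $\mathcal C_0$ of radius $1/100$. Set
$$t_0=(1+3\delta)R,\qquad a=\sqrt\delta\,m,\qquad t_1=\frac{\sqrt{t_0^2+a^2}}{1-3\delta}.$$
Then $R\le t_1\le3m$ and $t_1^2-R^2=O(\delta m^2)$. Also, $m\sqrt{nk}\ge\Gamma/C$. On $\mathcal E_J$, Lemmas 8 and 9 give
$$\begin{aligned}\mathbb E_JZ(\mathcal C_1,t_1)&\ge\Psi\big(\mathcal C_1,\sqrt{t_0^2+a^2}\big)-\tilde O(\delta\Gamma)\\&\ge\Psi(\mathcal C_0,t_0)+\ell^{-C}\sqrt\delta\,\Gamma-\tilde O(\delta\Gamma)\\&\ge\mathbb E_JZ(\mathcal C_0,R)+\ell^{-C}\sqrt\delta\,\Gamma-\tilde O(\delta\Gamma).\end{aligned}$$
By Lemma 10, except with conditional probability $2n^{-20}$,
$$Z(\mathcal C_1,t_1)\ge Z(\mathcal C_0,R)+\ell^{-C}\sqrt\delta\,\Gamma-\tilde O(\delta\Gamma). \tag{9}$$

For each source $j$, fix at least $d/(2k)$ disjoint sets $I\subset[d]\setminus\{j\}$ of size $k-1$. We take a union bound over the following choices:

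- the sets $J=\{j\}\cup I$;
- the two caps $\mathcal C_0=\mathcal C(\pm e_j,1/100)$;
- the radii $R$ in a grid of $[m,2m]$ with spacing $mn^{-4}$.

There are at most $4n^6$ choices. So with probability at least $1-n^{-9}$, the events in Lemma 7 and (W2) hold, and (9) holds for every choice. Assume this from now on.

For $t\le3m$ and $v\in V_R$, the path $r\mapsto(r\omega,\sqrt{1-r^2}\,v)$, $0\le r\le t$, stays in $U_*$ and has length at most $4m$. By (W2),
$$|H(t\omega,\rho v)-H_t(\omega,v)|\lesssim md\le\eta\Gamma. \tag{10}$$

Now take any $u\in\partial U$, with $|u_j|=m$. One of the sets $I$ satisfies $\|u_I\|^2\le2k/d\le(m/200)^2$. For the corresponding $J$, we can write $u=(R_0\omega,\sqrt{1-R_0^2}\,v)$, with $m\le R_0<2m$ and $\omega$ in one of the two caps $\mathcal C_0$.

Let $R$ be the smallest grid point with $R\ge R_0$. Then $v\in V_{R_0}\subset V_R$ and $|H_{R_0}(\omega,v)-H_R(\omega,v)|\le1$. By (10),
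$$H(u)\le Z(\mathcal C_0,R)+\tilde O(\eta\Gamma).$$

On the other hand, let $(\omega,v)$ be any point of $\mathcal C_1\times V_R$. Then
$$\|t_1\omega\|_\infty\le3m(1/4+k^{-1/2})\le m,\qquad\sqrt{1-t_1^2}\,\|v\|_\infty\le m .$$
So the corresponding point of the sphere lies in $U$. By (10),
$$\max_UH\ge Z(\mathcal C_1,t_1)-\tilde O(\eta\Gamma).$$

Combining these two bounds with (9), we get
$$\max_UH-H(u)\ge(\ell^{-C}\sqrt\delta-\ell^C\delta)\,\Gamma .$$
Since $\delta=\sqrt\eta\le\ell^{-K/2}$, the right side is at least $2\eta\Gamma$ when $K$ is large enough. ∎

## 5 Spurious Local Minima: Whitened Data

To first order, whitening subtracts the quadratic component of the contrast. We show that what remains is an admissible term $W$. As before we maximize, after replacing $\phi$ by $-\phi$.

Fix an even, smooth, compactly supported function $\chi_0$ that equals $s^2/2$ on $[-1,1]$. With $L=20\Lambda\log n$, put
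$$\chi(s)=L^2\chi_0(s/L),\qquad c=\mathbb E\,g\phi'(g),\qquad\tilde\phi=\phi-c\chi .$$
The derivatives of $\tilde\phi$ of orders $1$ to $7$ are $\tilde O(1)$. By (A3) and the Gaussian tail bound, $\mathbb E\tilde\phi'(g)^2\ge1/(2\Lambda)$.

Write $s_i=\langle u,x_i\rangle$ and $a=1/\max\{\hat\sigma(u),1/2\}$, and define
$$W(u)=\sum_i\phi(as_i)-\sum_i\tilde\phi(s_i).$$
This function is continuous and satisfies (W1).

**Lemma 11.** *With probability at least $1-n^{-10}$, we have $\hat\sigma=1+\tilde O(\nu)$ on the whole sphere, and the tangential gradient of $W$ is $\tilde O(d)$ throughout $U_*$.*

**Proof.** The first claim follows from (6). For the second, let $u\in U_*$ and let $w\perp u$ be a unit vector. Put $z_i=\langle w,x_i\rangle$ and $P=\sum_is_iz_i$. By (6), $|P|\lesssim\sqrt{nd}$.

The derivative of $a$ in direction $w$ is $-a^3P/n$. Hence the derivative of $W$ in this direction is
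$$\sum_i\big(a\phi'(as_i)-\phi'(s_i)\big)z_i\ +\ P\Big(c-\frac{a^3}n\sum_is_i\phi'(as_i)\Big)\ +\ c\sum_i(\chi'(s_i)-s_i)z_i .$$
We bound the three terms uniformly in $u$ and $w$.

The first term equals $\int_1^a\sum_i\psi_b(s_i)z_i\,db$, where $\psi_b(s)=\phi'(bs)+bs\phi''(bs)$ is odd and tame. By Lemma 5(b) and (6), the integrand is $\tilde O(nm^2+\sqrt{nd})=\tilde O(\sqrt{nd})$, uniformly over $b\in[1/2,2]$. Since $|a-1|\lesssim\nu$, the term is $\tilde O(\nu\sqrt{nd})=\tilde O(d)$.

For the second term, apply Lemma 5(c) to $f(s)=s\phi'(s)$ and use (6). The factor in parentheses is $\tilde O(m^2+\nu)=\tilde O(\nu)$, so this term is also $\tilde O(d)$.

The third term involves only the set $S=\{i:|s_i|>L\}$. We use the standard operator norm bound for matrices with independent sub-Gaussian entries (Vershynin, 2018, Theorem 4.4.5), with a union bound over subsets. With probability at least $1-n^{-20}$, for every $S\subset[n]$,
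$$\Big\|\sum_{i\in S}x_ix_i^\top\Big\|\le C\Lambda^2(d+|S|\log n).$$
For our set $S$, the left side is at least $|S|L^2$, which forces $|S|\le d$. Since $|\chi'(s)|\le C|s|$, Cauchy–Schwarz bounds the third term by $\tilde O(d)$. ∎

On the event of Lemma 11, $n\hat F_{\rm wh}=\sum_i\tilde\phi(s_i)+W$. Apply Theorem 6 to $\tilde\phi$ and $W$, with $\Lambda$ replaced by $\ell^C$ and with $K$ increased accordingly. This proves Theorem 1 for $\hat F_{\rm wh}$ with bounded sources.

## 6 Application to the Kurtosis Objective

The quartic does not satisfy (A2), so we truncate it. A leave-one-out inequality, the one behind the stability bounds of Gonen and Shalev-Shwartz (2017), shows that the minimizer is unaffected by the truncation.

**Proof of Theorem 3, part 1.** Fix a smooth even function $\phi_0(s)\le s^4$ that equals $s^4$ on $[-1,1]$, is nondecreasing on $[0,\infty)$, and is constant on $[2,\infty)$. Let $L=10\sqrt{\log n}$ and $\phi(s)=L^4\phi_0(s/L)$. Then (A1)–(A3) hold with $\Lambda=CL^3$. Apply Theorem 1 with $\eta$ a suitable negative power of $\log d$, and with the smallest permitted $m$.

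Let $\hat u$ minimize $\sum_i\phi(\langle u,x_i\rangle)$ over $U$. Let $\hat u_i$ minimize the same sum with sample $i$ omitted, chosen without reference to $x_i$. Adding the two optimality inequalities gives
$$\phi(\langle\hat u,x_i\rangle)\le\phi(\langle\hat u_i,x_i\rangle).$$
By independence and Hoeffding's inequality, $|\langle\hat u_i,x_i\rangle|<L$ for all $i$, except with probability $2n^{-49}$. In that case $\phi(\langle\hat u,x_i\rangle)<L^4$, so $|\langle\hat u,x_i\rangle|<L$ for all $i$.

The quartic and truncated objectives thus agree at $\hat u$, and the quartic is at least as large everywhere. Hence $\hat u$ minimizes $\hat F_4$ over $U$. By Theorem 1, $\hat u\notin\partial U$, so $\hat u$ is a local minimum on the sphere.

Its risk satisfies $F_4(\hat u)\ge-m^2$, whereas $\min F_4=-1$. It is not a global minimum of $\hat F_4$: Lemma 5(c) and (6) give $\hat F_4(\hat u)=o(1)$, while $\hat F_4(e_1)=-1$. ∎

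Part 2 is proved in Appendix A.

## 7 Related Work

### 7.1 Sample complexity of ICA

The closest earlier negative result is that of Auddy and Yuan (2023). It concerns the global maximizer of the sample kurtosis for $n\ll d^2$. Theorem 1 concerns local optima, extends to $d^3$, and covers bounded contrasts.

Ricci, Bardone and Goldt (2025) study a model with one non-Gaussian direction. They show that a single FastICA step needs about $d^4$ samples to recover it. Building on Ben Arous et al. (2021), they find that online SGD needs about $d^3$ samples, and that smoothing the loss reduces this to $d^2$. These are statements about particular algorithms. They do not determine the local minima of a fixed empirical risk.

### 7.2 From population to empirical landscapes

Mei, Bai and Montanari (2018) transfer landscapes by uniform convergence of gradients and Hessians, and part 2 of Theorem 3 is an argument of that type. For ICA the weakest negative curvature is of order $1/d$, and Hessians fluctuate by about $\sqrt{d/n}$, which suggests the condition $n\gtrsim d^3$. Theorem 1 shows that this condition is not an artifact of uniform convergence.

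Sun, Qu and Wright (2017) prove a benign landscape for dictionary learning from polynomially many samples. Their smoothing parameter is polynomially small in $d$, a regime we do not cover.

### 7.3 Local minima of random landscapes

The Kac–Rice formula has been used to count critical points for spiked tensors (Ben Arous et al., 2019), overcomplete tensors (Ge and Ma, 2017), and empirical risks (Montanari and Saeed, 2026; Maillard et al., 2026). It computes an expected count. Proving existence in this way generally requires a second moment, as in Subag (2017).

Closer in spirit to our result are the free energy wells that Ben Arous, Gheissari and Jagannath (2020) construct near the equator in tensor PCA. There the noise is Gaussian and rotation invariant. In ICA the same non-Gaussian data produce both the signal and the noise.

Leaving out coordinates is the cavity method of spin glass theory (Mézard et al., 1987). Lemma 4 combines the soft-max Lindeberg method (Chatterjee, 2006) with the self-concordance of log-sum-exp (see Bach, 2010).

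### 7.4 What remains open

We have not optimized the logarithmic factors. We prove that spurious minima exist, but not that descent from a random start reaches them. We also do not treat objectives that extract all sources simultaneously over the orthogonal group.

## Appendix A. The Kurtosis Landscape Is Benign for $n\ge Cd^3$

We prove part 2 of Theorem 3. Let
$$E=\frac12\Big(\frac1n\sum_ix_i^{\otimes4}-\mathbb Ex^{\otimes4}\Big),\qquad\varepsilon=\max_{\|u\|=1}|E(u,u,u,u)| .$$
Because $E$ is symmetric, $\varepsilon$ also bounds $E$ on any four unit vectors (Banach, 1938).

*First step (concentration).* For a fixed unit vector $u$, the variable $\langle u,x\rangle^4$ has bounded $\psi_{1/2}$ norm. The sub-Weibull Bernstein inequality (Kuchibhotla and Chakrabortty, 2022) therefore gives, for $q\ge1$,
$$\Pr\Big(|E(u,u,u,u)|>C\big(\sqrt{q/n}+q^2/n\big)\Big)\le2e^{-q}.$$
Take $q=4d$. A $1/8$-net of the sphere has at most $17^d$ points, and the maximum over it is at least $\varepsilon/2$. So for $n\ge Cd^3$, with probability at least $1-2e^{-d}$,
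$$\varepsilon\le C'\sqrt{d/n}\le1/(200d).$$

*Second step (second-order critical points).* Put $\lambda=\sum_ju_j^4\ge1/d$. On the sphere, $\hat F_4=-\lambda+E(u,u,u,u)$. At a critical point,
$$\sum_ju_j^2(u_j^2-\lambda)^2\le\varepsilon^2. \tag{11}$$
At any point, the Riemannian Hessian along a unit tangent vector $w$ is within $16\varepsilon$ of
$$4\lambda-12\sum_ju_j^2w_j^2. \tag{12}$$

Suppose that $u$ is critical and that its Hessian is positive semidefinite. Order the coordinates so that $|u_1|\ge|u_2|\ge\cdots$. Choosing $w$ supported on the first two coordinates gives $3u_2^2\le\lambda+4\varepsilon\le3\lambda/2$.

Thus $u_j^2\le\lambda/2$ for all $j\ge2$, and (11) gives
$$\Big(\sum_{j\ge2}u_j^2\Big)^{1/2}\le2\varepsilon/\lambda\le1/100 .$$
This forces $\lambda\ge2/3$, so the left side is in fact at most $3\varepsilon$. Hence $u$ is within $5\varepsilon$ of $\pm e_1$, and its excess risk $1-\lambda$ is at most $18\varepsilon^2$.

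*Third step (existence and uniqueness).* Consider the geodesically convex set of unit vectors with $\|u-e_1\|\le1/10$. On this set $\lambda\ge0.98$, and $\sum_ju_j^2w_j^2\le0.02$ for every unit tangent vector $w$. By (12), $\hat F_4$ is strongly geodesically convex there, so it has at most one critical point in the set.

On the boundary of the set, $\hat F_4\ge-0.981-\varepsilon>-1=\hat F_4(e_1)$. So the set contains a local minimum. The same argument applies to every $\pm e_j$. ∎

## Appendix B. Omitted Proofs

**Proof of Lemma 5.** (a) Replace the sources by independent standard Gaussians one at a time, and expand to third order. The first two moments match, and all the hybrid sums are $\Lambda$-sub-Gaussian. The total error is $\tilde O\big(\sum_j|u_j|^3+|u_j'|^3\big)=\tilde O(m)$.

(b) In this proof $x_j$ denotes the $j$th source. Let $s^{(j)}=s-u_jx_j$. By independence and Taylor expansion,
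$$\mathbb E\,x_j\psi(s)=u_j\,\mathbb E\psi'(s^{(j)})+\tfrac12u_j^2\,\mathbb Ex_j^3\;\mathbb E\psi''(s^{(j)})+\tilde O(|u_j|^3).$$
Moreover,
$$\mathbb E\psi'(s^{(j)})=\mathbb E\psi'(s)+\tilde O(u_j^2),\qquad\mathbb E\psi''(s^{(j)})=\mathbb E\psi''(s)+\tilde O(|u_j|).$$
Since $\psi''$ is odd, part (a) gives $\mathbb E\psi''(s)=\tilde O(m)$. Therefore
$$\mathbb E\,x_j\psi(s)=u_j\,\mathbb E\psi'(s)+\tilde O(m^2|u_j|).$$
Multiply by $w_j$, sum over $j$, and use $\sum_j|u_jw_j|\le1$.

(c) For $r\in(0,1)$, the function $\psi_r(z)=\mathbb Ef'(\sqrt r\,z+\sqrt{1-r}\,g)$ is odd and tame. Take $g$ independent of $s$. Gaussian integration by parts gives
$$\frac d{dr}\,\mathbb Ef(\sqrt r\,s+\sqrt{1-r}\,g)=\frac1{2\sqrt r}\,\mathbb E\big[s\psi_r(s)-\psi_r'(s)\big].$$
By (b) with $w=u$, the expectation on the right is $\tilde O(m^2)$. Integrate over $r$. ∎

**Proof of Theorem 1 for unbounded sources.** By (A1), all $nd$ entries of the sample are at most $30\Lambda\log n$ in absolute value, except with probability $2n^{-28}$. Condition on this event. The entries remain independent. By Cauchy–Schwarz, their means and variances are within $n^{-14}$ of $0$ and $1$.

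Standardize the entries. The resulting sources are bounded by $31\Lambda\log n$, and each entry has moved by at most $n^{-13}$. After increasing $K$, Sections 4 and 5 apply to the standardized sample. They give a gap of $2\eta\Gamma/n$ for both risks, with probability at least $1-n^{-8}$.

Undoing the standardization moves every $\langle u,x_i\rangle$ and $\hat\sigma(u)$ by at most $n^{-12}$. Since $\hat\sigma=1+\tilde O(\nu)$, both risks move by at most $n^{-10}$, uniformly on the sphere. By (3), $\eta\Gamma/n\ge1/n$. So a gap of at least $\eta\Gamma/n=\eta m^2\sqrt{d/n}$ remains. ∎
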